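# On the lifetime and suboptimality of stochastic MPC with a fallback constraint horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performance bounds for stochastic Model Predictive Control (MPC) without terminal ingredients usually assume that the closed loop stays feasible. We drop this assumption and study a controller that shortens its constraint horizon $M$ when its problem is infeasible, and fails when no constrained stage is left. Constraints are compact, and disturbances are additive and i.i.d., with compact support and bounded density. For nonlinear systems, using the longest feasible horizon gives a mean time to failure of at least $M^M/2$ for large $M$. For linear systems with strictly feasible convex constraints, the bound improves to $e^{cM^2-O(M)}$. Examples attain both orders in the exponent. In the linear case, with a strongly convex cost and optimization over causal policies, a countdown fallback is also near-optimal: up to a transient, its expected cost per step until failure exceeds the optimal constrained average cost by at most an exponentially small function of $M$.

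## I. Introduction

An MPC scheme without terminal ingredients checks its constraints over finitely many stages. Under persistent disturbances, it may therefore reach a state at which its optimization problem has no solution. Two questions then decide how long the constraint horizon should be: how long does the controller keep running, and how far is its cost from optimal while it does?

Do Nascimento, Bertolace, Papachristodoulou and Margellos [1], building on [2], bound the average cost of stochastic MPC with distinct prediction and constraint horizons. They assume viability, meaning that the optimal input keeps the state in a feasible invariant set, and cost controllability. Their bound does not compare the controller with the constrained optimum. Feasibility can be enforced with a precomputed invariant set [3], and for undisturbed systems it follows from sublevel set arguments [4]. Falling back on a shorter plan is also established [5], [6], but there the plan ends in a known safe set. As for performance, exponentially small optimality gaps are known under a uniform ergodicity hypothesis [7], and for linear quadratic problems without inequality constraints [8]. Other results assume a turnpike property and omit constraints [9], or use dissipativity and terminal ingredients [10].

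We answer both questions without the two assumptions of [1], leaving the constraints and cost unchanged. The only addition is that the constraint horizon $M$ is shortened upon infeasibility. For compact constraints and bounded additive disturbances with bounded density, we prove the following.

1. For nonlinear systems, the mean time to failure grows faster than every exponential in $M$. It is eventually at least $M^M/2$ if the longest feasible horizon is used.
2. For linear systems with strictly feasible convex constraints, it is at least $\rho^{-M^2/2+O(M)}$ for some $\rho<1$. This includes the deterministic reformulation of [1].
3. For the same linear systems, with a strongly convex cost, optimization over causal policies and a countdown fallback, the optimality gap decays exponentially in $M$. Constraints may be persistently active, and no ergodicity or turnpike property is assumed.

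The results extend, with smaller exponents, to controllable linear systems disturbed through their inputs. A scalar linear quadratic example shows that the fallback matters. With optimization over causal policies, viability fails there for every $M$. Infeasibility first occurs after about $a^M$ steps, where $a>1$ is the plant pole, whereas failure takes $a^{M^2/2+O(M)}$ steps.

Several tools are borrowed. The feasible sets are the reachability iterates of [11], and geometric convergence of related convex set iterations appears in [12], [13]. The cost analysis uses the value iteration bounds of [14], the midpoint argument of turnpike theory [15], and coupling through controllability, in the spirit of [16].

## II. Problem formulation

We study the system
$$x_{k+1}=f(x_k,u_k,W_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathcal U. \tag{1}$$
A conditional chance constraint $\mathbb P\{g(x_{k+1},x_k)\le0\mid x_k\}\ge1-\varepsilon$, as used in [1], restricts only the pair $(x_k,u_k)$. We collect all such constraints, together with any hard ones, in a set $\mathcal Z\subseteq\mathbb R^n\times\mathcal U$. For linear dynamics and affine $g$, each chance constraint contributes a half-space.

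**Assumption II.1 (Regularity).** The map $f$ is continuous, and $\mathcal U$ and $\mathcal Z$ are compact. The $W_k$ are i.i.d. with compact support $\mathcal W\subset\mathbb R^d$.

We consider two problems with $m$ constrained stages. In the notation of [1], $m=N-\tilde N+1$.

The *policy formulation* optimizes over causal policies:
$$V_m(x)=\inf\ \mathbb E\Big[\sum_{i=0}^{m-1}\ell(x_i,u_i)+V_0(x_m)\Big], \tag{2}$$
subject to (1), $x_0=x$, and $(x_i,u_i)\in\mathcal Z$ for $i<m$ and all disturbance sequences. The finite function $V_0$ is the optimal cost of the remaining prediction stages, which carry no state constraints.

The *tightened formulation* is the deterministic problem of [1] for $f=Ax+Bu+Gw$ and $0\in\mathcal W$. Let $A_{\rm cl}=A+BK$ be Schur, $E_0=\{0\}$ and $E_{i+1}=A_{\rm cl}E_i+G\mathcal W$, where sums of sets are Minkowski sums. The constraints are $z_0=x$ and, for $i<m$,
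$$z_{i+1}=Az_i+Bv_i,\qquad (z_i,v_i)\in\mathcal Z_i:=\mathcal Z\ominus\{(e,Ke):e\in E_i\}. \tag{3}$$
The Pontryagin difference reproduces both the input tightening and the quantile tightening of [1]. The tightened input sets of the remaining stages are taken to be nonempty.

In either formulation, let $\mathcal F_m$ be the set of states with a feasible plan. Put $\mathcal F_0=\mathbb R^n$ and $\mathcal F_\infty=\bigcap_m\mathcal F_m$.

**Lemma II.1 (Shift).** The sets $\mathcal F_1\supseteq\mathcal F_2\supseteq\cdots$ are compact. If $u$ is the first input of a feasible plan at $x$ with horizon $m\ge1$, then $(x,u)\in\mathcal Z$ and $f(x,u,\mathcal W)\subseteq\mathcal F_{m-1}$.

Fix a nominal horizon $M$ and a state $x_0\in\mathcal F_M$. A *horizon rule* causally selects $m_k\in\{0,\dots,M\}$ such that
$$x_k\in\mathcal F_{m_k},\qquad m_k\ge m_{k-1}-1,\qquad m_k=M\ \text{ whenever }x_k\in\mathcal F_M. \tag{4}$$
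While $m_k\ge1$, the controller applies the first input of a feasible plan with horizon $m_k$. By Lemma II.1, both of the following rules satisfy (4).

- The *countdown rule* sets $m_k=m_{k-1}-1$ if $x_k\notin\mathcal F_M$. It needs no extra optimization, since the previous plan can be continued.
- The *longest horizon rule* sets $m_k=\max\{m\le M:x_k\in\mathcal F_m\}$.

The *lifetime* is
$$\tau=\inf\{k:m_k=0\}.$$
All input and chance constraints hold at every time $k<\tau$. From time $\tau$ on, arbitrary inputs in $\mathcal U$ are applied.

Let $\mathcal G_k$ be the information available at time $k$. It includes $u_k$ and is independent of $W_k$.

**Assumption II.2 (Non-degenerate disturbances).** There are an integer $r\ge1$ and $\beta<\infty$ such that
$$\mathbb P\{x_{k+r}\in S\mid\mathcal G_k\}\le\beta\operatorname{vol}(S)$$
for all $k$, all Borel sets $S$ and all causal inputs in $\mathcal U$.

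**Lemma II.2.** Let $W_k$ have a bounded density. Then Assumption II.2 holds in each of these cases:

(a) $f=f_0(x,u)+w$, with $r=1$;

(b) $f=Ax+Bu+Gw$, with $\operatorname{im}B\subseteq\operatorname{im}G$ and $\operatorname{rank}[G,AG,\dots,A^{r-1}G]=n$.

Case (b) includes every $G$ of full row rank, with $r=1$, and $G=B$ for a controllable pair $(A,B)$. All proofs are in the Appendix.

## III. Main result

### A. Lifetime for nonlinear systems

To exhaust its horizon, the controller must pass through the layers $\mathcal F_j\setminus\mathcal F_\infty$ one after another. Their volumes tend to zero, and the probabilities of hitting them multiply. Accordingly, define
$$p_j=\min\{1,\beta\operatorname{vol}(\mathcal F_j\setminus\mathcal F_\infty)\},\qquad h_M=\prod_{i=1}^{\lfloor M/r\rfloor-1}p_{ir}.$$

**Theorem III.1.** Let Assumptions II.1 and II.2 hold. Consider either formulation, any $x_0\in\mathcal F_M$, and any choice of feasible plans.

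(a) Under every horizon rule,
$$\mathbb P\{\tau\le T\}\le Th_M\quad\text{for all }T,\qquad \mathbb E[\tau]\ge\frac1{2h_M}.$$
Moreover, $h_M^{1/M}\to0$ as $M\to\infty$.

(b) Under the longest horizon rule, $h_M$ can be replaced by $M^{-M/r}$ for all $M$ above a threshold that depends only on $\beta$, $r$ and the sets $\mathcal F_j$.

The theorem needs no stabilizability, convexity or constraint margin. It does not involve the cost, so it also covers economic objectives and solvers stopped at a feasible point.

### B. Lifetime for linear systems

Now let $f=Ax+Bu+Gw$ and let $\mathcal Z$ be convex. Denote by $\mathbb B$ the closed unit ball of any norm on $\mathbb R^n$.

**Assumption III.1 (Strict feasibility).** There are a nonempty compact convex set $\Omega$ and $\delta>0$ such that every $x\in\Omega$ admits an input $u$ with
$$(x,u)\in\mathcal Z,\qquad Ax+Bu+G\mathcal W+\delta\mathbb B\subseteq\Omega .$$

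This says that some controller could tolerate slightly larger disturbances. The MPC scheme does not know $\Omega$ and need not stay in it. Choose $D>0$ with $\mathcal F_1\subseteq\Omega+D\mathbb B$, and set
$$\rho=\frac{D}{D+\delta},\qquad \kappa=\beta n\operatorname{vol}(\mathcal F_1). \tag{5}$$

**Theorem III.2.** Let Assumptions II.1 and II.2 hold, with linear dynamics and convex $\mathcal Z$.

(a) In the policy formulation, Assumption III.1 implies $p_j\le\kappa\rho^{j-1}$. Hence, for every horizon rule, every $x_0\in\mathcal F_M$ and every choice of feasible plans,
$$\mathbb P\{\tau\le T\}\le Th_M\le T\rho^{M^2/(2r)-cM}, \tag{6}$$
where $c$ is independent of $M$ and $T$.

(b) In the tightened formulation, the same bounds hold for some $\rho\in(0,1)$, provided that all $\mathcal Z_i$ contain a common ball around the origin.

The condition in (b) is the uniformly strict form of the requirement in [1] that the origin satisfy the tightened constraints.

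**Remark III.1.** Consider (a) with $G=I$ and $W_k$ uniform on a centered box, and take $\mathbb B=\mathcal W$. Appendix C shows that $h_M$ can then be replaced by
$$\prod_{j=1}^{M-1}\min\{1,nD\rho^{j-1}\}. \tag{7}$$
For $n=4$, $D=10$, $\delta=1$ and $M=65$, this is below $10^{-12}$, although its smallest factor is about $0.1$.

### C. Closed loop suboptimality

Define the optimal constrained average cost
$$J^\star=\inf\ \liminf_{T\to\infty}\frac1T\sum_{k<T}\mathbb E[\ell(x_k,u_k)].$$
The infimum is over all initial states and causal policies with $(x_k,u_k)\in\mathcal Z$ almost surely for every $k$. Write $\operatorname{osc}$ for the supremum minus the infimum of a function on its domain. Let $H_0$ be the oscillation of $V_0$ restricted to the compact set $f(\mathcal Z\times\mathcal W)$.

**Theorem III.3.** Let Assumptions II.1 and III.1 and the hypotheses of Lemma II.2(b) hold. Let $\mathcal Z$ and $V_0$ be convex, and let $\ell\ge0$ be continuous and strongly convex. Use the policy formulation and the countdown rule, with optimal plans whenever $m_k=M$. Then there are $C<\infty$ and $\lambda\in(0,1)$, independent of $M$, $T$, $V_0$ and $x_0\in\mathcal F_M$, such that
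$$\mathbb E\Big[\sum_{k<\min\{T,\tau\}}\big(\ell(x_k,u_k)-J^\star\big)\Big]\le C+C(1+H_0)\lambda^M\,T. \tag{8}$$

In the terminology of [1], the proof yields a relaxed dynamic programming inequality with $\alpha=1$ and $c_2=J^\star+O(\lambda^M)$. It holds outside a set that the closed loop rarely visits.

The prediction horizon enters (8) only through $H_0$. If $A$ is Schur and $\ell$ is quadratic, then $H_0$ is bounded uniformly in the prediction horizon, as one sees by applying the same tail inputs from two initial states.

**Remark III.2.** The exponential rate relies on the disturbances. Take $x_{k+1}=x_k+u_k$, $\mathcal Z=[-1,1]^2$, $\ell=x^2+u^2+|u|$ and $V_0=0$. The zero plan is optimal at $x=1/(2M)$, so the gap is $1/(4M^2)$.

A slowly growing horizon gives a guarantee over infinite time.

**Corollary III.1.** In the setting of Theorem III.3, fix $V_0$ and replace $M$ at time $k$ by
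$$M_k=M_0+\big\lfloor\gamma\sqrt{\ln(k+1)}\big\rfloor, \tag{9}$$
where $\gamma>\sqrt{2r/\ln(1/\rho)}$. There is $c>0$ such that, for all large $M_0$ and all $x_0\in\mathcal F_{M_0}$,
$$\mathbb P\{\tau=\infty\}\ge1-e^{-cM_0^2},\qquad \limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E[\ell(x_k,u_k)\mid\tau=\infty]\le J^\star .$$

## IV. Examples

Two examples show that the lifetime exponents cannot be improved for $r=1$. Let $\tau_{\rm fix}=\inf\{k:x_k\notin\mathcal F_M\}$ be the lifetime without fallback.

### A. A nonlinear system

Let $b_j=1/\ln(j+3)$ for $j\ge0$. Let $\phi$ be continuous, zero on $(-\infty,0]$ and strictly increasing on $[0,\infty)$, with $\phi(b_{j+1})=b_j$. With $W_k$ uniform on $[-1,0]$, consider
$$x_{k+1}=\phi(x_k)+u_k+W_k,\qquad \mathcal Z=\{x\ge-1,\ 0\le u\le1,\ \phi(x)+u\le b_0\}.$$

**Proposition IV.1.** Use the policy formulation, the longest horizon rule and the largest feasible first input. Then
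$$\mathbb E[\tau_{\rm fix}]=\Theta(M\ln^2M),\qquad \mathbb E[\tau]=M^{(1+o(1))M}.$$

### B. A linear quadratic system

Let $a>1$ and $0<y_\infty<\bar y\le 1/(6+6a^2)$. With $W_k$ uniform on $[-1,1]$, consider
$$x_{k+1}=ax_k+u_k+W_k,\qquad |u_k|\le\bar u:=a+(a-1)y_\infty .$$
Impose the two chance constraints $\mathbb P\{\pm x_{k+1}\le\bar y+1-2\varepsilon\mid x_k\}\ge1-\varepsilon$, which are equivalent to $|ax_k+u_k|\le\bar y$. Take $\ell=x^2+u^2$ and one tail stage, so that $V_0(x)=x^2$.

**Proposition IV.2.** Use optimal plans of (2) and any horizon rule. Then
$$\mathbb E[\tau_{\rm fix}]=\Theta(a^M),\qquad \mathbb E[\tau]=a^{M^2/2+O(M)}.$$
Under (9) with $0<\gamma<\sqrt{2/\ln a}$, failure occurs almost surely. Assumption III.1 holds with $1/\rho=1+(a-1)y_\infty/\bar y$.

Thus, for every $M$, no nonempty set of feasible states is invariant under the optimal input. Since $1/\rho\to a$ as $y_\infty\uparrow\bar y$, the coefficient of $M^2$ in (6) and the threshold for $\gamma$ in Corollary III.1 are both sharp for $r=1$.

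## V. Conclusion

Under bounded, non-degenerate disturbances, shortening the constraint horizon upon infeasibility makes failure superexponentially rare. For strictly feasible convex linear problems, $O(\sqrt{\log T})$ constrained stages suffice for $T$ steps of operation with high probability. With strongly convex costs and policy optimization, the optimality gap is exponentially small.

The lifetime bounds cover the tightened program of [1], but the comparison with $J^\star$ does not. The constants in (8) are not explicit, and sharpness for $r>1$ remains open.

## VI. Appendix

### A. Proofs of Lemmas II.1 and II.2

*Lemma II.1.* Define
$$\operatorname{Pre}(S)=\{x:\exists u,\ (x,u)\in\mathcal Z,\ f(x,u,\mathcal W)\subseteq S\}.$$
This map is monotone and sends closed sets to compact sets. In the policy formulation, $\mathcal F_{m+1}=\operatorname{Pre}(\mathcal F_m)$, which gives the claim. Intersecting the nested compact sets of admissible inputs also gives $\operatorname{Pre}(\mathcal F_\infty)=\mathcal F_\infty$.

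In the tightened formulation, the $\mathcal Z_i$ are closed subsets of $\mathcal Z$, so the $\mathcal F_m$ are compact and nested. Since $E_{i+1}=E_i+A_{\rm cl}^iG\mathcal W$, the usual shifted plan
$$(z_{i+1}+A_{\rm cl}^iGw,\ v_{i+1}+KA_{\rm cl}^iGw),\qquad i<m-1,$$
is feasible at $z_1+Gw$. ∎

*Lemma II.2.* Case (a) is immediate. In case (b), write $B=G\Gamma$ and $\xi_i=\Gamma u_{k+i}+W_{k+i}$. Given $\mathcal G_{k+i}$, the vector $\xi_i$ has a translate of the density of $W_k$, and it lies in the bounded set $\Gamma\mathcal U+\mathcal W$. Given $\mathcal G_k$, the vector $\xi=(\xi_0,\dots,\xi_{r-1})$ therefore has a uniformly bounded density supported in a fixed ball.

We have $x_{k+r}=A^rx_k+\mathcal C\xi$, where $\mathcal C=[A^{r-1}G,\dots,G]$ is surjective. Integrating over the fibers of $\mathcal C$ bounds the conditional density of $x_{k+r}$ uniformly. ∎

### B. Proof of Theorem III.1

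Put $L=\lfloor M/r\rfloor$. Suppose that $\tau\le T$, and let $k<T$ be the last time before $\tau$ with $m_k=M$.

(a) By (4), we have $\tau\ge k+M$ and $x_{k+i}\in\mathcal F_{M-i}\setminus\mathcal F_M$ for $1\le i\le M$. In particular,
$$x_{k+ir}\in\mathcal F_{(L-i)r}\setminus\mathcal F_\infty,\qquad i=1,\dots,L-1.$$
For each deterministic $k$, successive conditioning bounds the probability of this event by $h_M$. A union bound over $k$ gives the first claim, and
$$\mathbb E[\tau]=\sum_{T\ge0}\mathbb P\{\tau>T\}\ge\sum_{T\ge0}(1-Th_M)_+\ge\frac1{2h_M}.$$
The sets $\mathcal F_j\setminus\mathcal F_\infty$ have finite volume for $j\ge1$ and decrease to the empty set. Hence $p_j\to0$, and so $h_M^{1/M}\to0$.

(b) Let $S_i=\mathcal F_{ir}\setminus\mathcal F_{(i+1)r}$ and $a_i=\beta\operatorname{vol}(S_i)$ for $i\ge1$. These sets are disjoint subsets of $\mathcal F_1$. We can thus fix $i_0\ge1$ with $\sum_{i\ge i_0}a_i\le1/(4r)$. Assume that $L>i_0$.

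Consider $\sigma_t=\lfloor m_{k+tr}/r\rfloor$ for $k+tr\le\tau$. This sequence starts at $L$, decreases by at most one per step, and ends at $0$. Let $k'<T$ be the last sampled time at which it equals $L$.

The subsequent values, up to the first occurrence of $i_0$, form a word in the letters $i_0,\dots,L-1$. This word is obtained from $L-1,L-2,\dots,i_0$ by inserting a possibly empty word between each two consecutive letters.

Under the longest horizon rule, $\sigma_t=i$ with $1\le i<L$ implies $x_{k+tr}\in S_i$. For a deterministic starting time, the probability of visiting the sets specified by a word is at most the product of the corresponding $a_i$. Summing over all inserted words contributes at most $\sum_{l\ge0}(4r)^{-l}\le2$ per insertion.

Put $L'=L-i_0$. A union bound over $k'$ and the arithmetic–geometric mean inequality give
$$\mathbb P\{\tau\le T\}\le T\prod_{i=i_0}^{L-1}2a_i\le T(2rL')^{-L'}.$$
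Since $L'=M/r-O(1)$, the last factor is $2^{-M/r}M^{-M/r+O(1)}$. This is at most $M^{-M/r}$ for large $M$. ∎

### C. Proofs of Theorem III.2 and Remark III.1

We use the cancellation law: if $S$ is closed and convex and $x+t\mathbb B\subseteq S+t\mathbb B$, then $x\in S$. It follows by comparing support functions.

(a) Assumption III.1 gives $\Omega\subseteq\operatorname{Pre}(\Omega)$, so $\Omega\subseteq\mathcal F_\infty$. For a compact convex set $\mathcal D$ with $\Omega\subseteq\mathcal D\subseteq\mathcal F_1$ and for $s\in[0,1]$, write
$$\mathcal D[s]=(1-s)\mathcal D+s\Omega\subseteq\mathcal D.$$
This set contains a translate of $(1-s)\mathcal D$. Hence
$$\beta\operatorname{vol}(\mathcal D\setminus\mathcal D[s])\le\kappa s. \tag{10}$$
We claim that
$$(\operatorname{Pre}\mathcal D)[s]\subseteq\operatorname{Pre}(\mathcal D[s']),\qquad s'=\min\{1,s/\rho\}. \tag{11}$$
Take $x\in\operatorname{Pre}\mathcal D$ and $\omega\in\Omega$. At $(1-s)x+s\omega$, apply the same convex combination of an input that steers $x$ into $\mathcal D$ and the input that Assumption III.1 provides at $\omega$. The resulting pair lies in $\mathcal Z$. Every successor $y$ satisfies
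$$y+s\delta\mathbb B\subseteq\mathcal D[s]\subseteq\mathcal D[s']+(s'-s)D\mathbb B\subseteq\mathcal D[s']+s\delta\mathbb B.$$
Cancellation proves (11).

The sets $\mathcal F_j$ are convex. Applying (11) $j-1$ times shows that $\mathcal F_j[\rho^{j-1}]$ can be steered robustly into $\Omega$. Therefore
$$\mathcal F_j[\rho^{j-1}]\subseteq\mathcal F_\infty. \tag{12}$$
By (10), $p_j\le\kappa\rho^{j-1}$. For $L=\lfloor M/r\rfloor\ge1$ this gives $h_M\le(\kappa/\rho)^{L-1}\rho^{rL(L-1)/2}$, which implies (6).

(b) Let $(z_i,v_i)_{i<j}$ be a feasible plan at $x$, extended by zero. Put $s_i=\min\{1,\rho^{j-1-i}\}$ and
$$d_0=0,\qquad d_{i+1}=A_{\rm cl}d_i+(s_{i+1}-s_i)z_{i+1}.$$
The sequence $(1-s_i)(z_i,v_i)+(d_i,Kd_i)$ satisfies the nominal dynamics for all $i\ge0$.

The $z_i$ are bounded, $A_{\rm cl}$ is Schur, and $0\le s_{i+1}-s_i\le(1-\rho)s_{i+1}$. Hence $|(d_i,Kd_i)|\le c'(1-\rho)s_i$, where $c'$ is independent of $j$, $x$ and $\rho$. Choose $\rho$ so that $c'(1-\rho)$ is below the radius of the common ball.

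Then $(d_i,Kd_i)\in s_i\mathcal Z_i$, so the new sequence lies in $\mathcal Z_i$ for every $i$. Thus $(1-\rho^{j-1})\mathcal F_j\subseteq\mathcal F_\infty$, and the volume estimate of (a) applies. ∎

*Remark III.1.* By (12), $\mathcal F_j\subseteq\mathcal F_\infty+t\mathbb B$ with $t=D\rho^{j-1}$. If $m_k\ge j+1$, then $y=Ax_k+Bu_k$ satisfies $y+\mathbb B\subseteq\mathcal F_j$. For $t\le1$, cancellation gives $y+(1-t)\mathbb B\subseteq\mathcal F_\infty$. The next state therefore misses $\mathcal F_\infty$ with conditional probability at most $1-(1-t)^n\le nt$. Using these factors in Appendix B(a) gives (7). ∎

### D. Proof of Theorem III.3

In this proof, take $D$ in (5) to be the diameter of $\mathcal F_1$ in the norm of $\mathbb B$. Let $\bar\ell=\max_{\mathcal Z}\ell$, and choose $\mu>0$ such that
$$\ell\Big(\frac{z+z'}2\Big)\le\frac{\ell(z)+\ell(z')}2-\mu|z-z'|^2\qquad\text{for }z,z'\in\mathcal Z.$$
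All constants below are independent of $M$ and $V_0$.

Let $U$ be bounded, convex and lower semicontinuous on a compact convex domain $\mathcal D$. On $\operatorname{Pre}\mathcal D$, define
$$(\mathcal TU)(x)=\min\big\{\ell(x,u)+\mathbb E\,U(f(x,u,W)):\ (x,u)\in\mathcal Z,\ f(x,u,\mathcal W)\subseteq\mathcal D\big\}.$$
By Fatou's lemma and compactness, the minimum is attained and $\mathcal TU$ has the same properties as $U$. The minimizer is unique and Borel in $x$. We have $V_{m+1}=\mathcal TV_m$ for $m\ge1$, and $\operatorname{osc}V_1\le\bar\ell+H_0$.

**Step 1: bounded oscillation.** Let $U_0$ have domain $\mathcal F_1$ or $\mathcal F_\infty$. Write $U_i=\mathcal T^iU_0$, with domain $\mathcal D_i$ and minimum $\underline U_i$. Note that $\underline U_i$ is nondecreasing and $\sup U_{i+1}\le\sup U_i+\bar\ell$. We show that
$$\operatorname{osc}U_i\le c\,(1+\rho^{i/2}\operatorname{osc}U_0)\qquad\text{for all }i\ge0. \tag{13}$$

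For $s\in(0,1]$, put
$$\chi_i(s)=\sup_{x\in\mathcal D_i,\ \omega\in\Omega}\big[U_i((1-s)x+s\omega)-U_i(x)\big].$$
Combine the optimal input at $x$ with the input of Assumption III.1 at $\omega$. If $x^+$ and $\omega^+$ are their successors under the same disturbance, the combined successor is
$$(1-s)x^++s\omega^+=(1-\rho s)x^++\rho s\,\omega',\qquad \omega'=\omega^++\frac\delta D(\omega^+-x^+)\in\Omega .$$
Hence $\chi_i(s)\le s\bar\ell+\chi_{i-1}(\rho s)$. Convexity gives $\chi_0(s)\le s\operatorname{osc}U_0$. Taking $s=1$, we obtain
$$\sup_\Omega U_i\le\underline U_i+\frac{\bar\ell}{1-\rho}+\rho^i\operatorname{osc}U_0. \tag{14}$$

For $x\in\mathcal D_i$, let $t(x)$ be the least $t\in\{0,\dots,i\}$ with $x\in\mathcal D_i[\rho^t]$, or $i$ if there is none. In the first case, (11) steers $x$ into $\Omega$ in $t(x)$ steps. Applying (14) at index $i-t(x)$ gives
$$U_i(x)-\underline U_i\le t(x)\bar\ell+\frac{\bar\ell}{1-\rho}+\rho^{i-t(x)}\operatorname{osc}U_0. \tag{15}$$
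In the second case, (15) follows from $\operatorname{osc}U_i\le i\bar\ell+\operatorname{osc}U_0$.

Now start anywhere in $\mathcal D_{i+r}$ and take $r$ optimal steps, reaching $x_r\in\mathcal D_i$. Assumption II.2 and (10) give $\mathbb P\{t(x_r)>t\}\le\kappa\rho^t$. Thus
$$\mathbb E\,t(x_r)\le\frac\kappa{1-\rho},\qquad \mathbb E\,\rho^{i-t(x_r)}\le(1+\kappa)\rho^{\lfloor i/2\rfloor}.$$
The value of $U_{i+r}$ at the starting point is at most $r\bar\ell+\mathbb E\,U_i(x_r)$. Together with (15), this proves (13) for indices at least $r$. For smaller indices, use $\operatorname{osc}U_i\le i\bar\ell+\operatorname{osc}U_0$.

**Step 2: geometric convergence on $\mathcal F_\infty$.** Let $U_0$ have domain $\mathcal F_\infty$, so that every $U_i$ does. Suppose that $\operatorname{osc}U_i\le H$ for all $i$, and put $\Delta_i=U_{i+1}-U_i$. We show that there is an integer $T_0$, depending on $U_0$ only through $H$, such that
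$$\Delta_i\le J^\star+2H\,2^{-\lfloor i/T_0\rfloor}. \tag{16}$$

Consider a policy admitted in the definition of $J^\star$. Since $\mathcal W$ is the support and each $\mathcal F_m$ is closed, induction on $m$ shows that $x_k\in\mathcal F_m$ and $f(x_k,u_k,\mathcal W)\subseteq\mathcal F_m$ almost surely, for all $k$ and $m$. Therefore
$$\ell(x_k,u_k)+\mathbb E[U_i(x_{k+1})\mid\mathcal G_k]\ge U_i(x_k)+\inf\Delta_i.$$
Averaging gives $\inf\Delta_i\le J^\star$. As $\operatorname{osc}\Delta_0\le2H$, it suffices to show that $\operatorname{osc}\Delta_i$ is nonincreasing and halves every $T_0$ steps.

*Reduction to a coupling.* Let $\pi_l$ be the minimizer defining $U_l$. Then
$$\mathbb E\,\Delta_{l-1}(f(x,\pi_{l+1}(x),W))\le\Delta_l(x)\le\mathbb E\,\Delta_{l-1}(f(x,\pi_l(x),W)),$$
which gives monotonicity of the oscillation.

Fix $i$, put $q=i+T_0$, and take $x,x'\in\mathcal F_\infty$. Drive two trajectories $X$ and $X'$ from these points with the same disturbances, using $u_t=\pi_{q-t}(X_t)$ and $u'_t=\pi_{q+1-t}(X'_t)$. For every $t\le T_0$,
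$$\Delta_q(x)-\Delta_q(x')\le\mathbb E\,\Delta_{q-t}(X_t)-\mathbb E\,\Delta_{q-t}(X'_t)\le d_{\rm TV}(X_t,X'_t)\operatorname{osc}\Delta_i, \tag{17}$$
where $d_{\rm TV}\in[0,1]$ is the total variation distance between the laws. We need one time at which this distance is at most $1/2$.

*The trajectories come close.* The expected $T_0$-step cost of each trajectory is at most $\underline U_q-\underline U_i+H+\bar\ell$. Their midpoint is a feasible causal trajectory in $\mathcal F_\infty$, so its expected cost is at least $\underline U_q-\underline U_i-H$. Strong convexity gives
$$\mu\sum_{t<T_0}\mathbb E\,|(X_t,u_t)-(X'_t,u'_t)|^2\le2H+\bar\ell.$$
For $T_0\ge2r$, there is consequently a time $t$ with $r\le t\le T_0-r$ and
$$\sum_{l<r}\mathbb E\,|(X_{t+l},u_{t+l})-(X'_{t+l},u'_{t+l})|^2\le\eta^2:=\frac{2H+\bar\ell}{\mu(\lfloor T_0/r\rfloor-1)}. \tag{18}$$

*The feedbacks are equicontinuous.* For $\nu>0$, consider the points of $\mathcal F_\infty$ at distance at least $\nu$ from its boundary. On this convex set, each $U_l$ is Lipschitz with constant $H/\nu$. Using the average of two optimal inputs at the midpoint gives
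$$\mu|\pi_l(y)-\pi_l(y')|^2\le\frac{U_l(y)+U_l(y')}2-U_l\Big(\frac{y+y'}2\Big)\le\frac H\nu|y-y'|. \tag{19}$$

*Shifting the disturbances.* Take $\Gamma$ and $\mathcal C$ from Appendix A, and let $\mathcal C^+$ be a right inverse of $\mathcal C$. Put $(\zeta_0,\dots,\zeta_{r-1})=\mathcal C^+A^r(X_t-X'_t)$ and
$$Y_0=X'_t,\qquad Y_{l+1}=AY_l+Bu_{t+l}+G(W_{t+l}+\zeta_l).$$
Then $Y_r=X_{t+r}$. By (18), both $\zeta_l$ and $Y_l-X'_{t+l}$ are $O(\eta)$ in $L^2$ for $l<r$.

Let $\pi'_l=\pi_{q+1-t-l}$, extended by a constant outside $\mathcal F_\infty$. The process $Y$ follows the feedbacks $\pi'_l$ with disturbances $W_{t+l}+\theta_l$, where
$$\theta_l=\zeta_l+\Gamma(u_{t+l}-u'_{t+l})+\Gamma\big(\pi'_l(X'_{t+l})-\pi'_l(Y_l)\big)$$
is $\mathcal G_{t+l}$-measurable.

Let $\psi(\theta)=d_{\rm TV}(W,W+\theta)$, and let $P_l$ be the Markov kernel of the feedback $\pi'_l$. The law of $Y_{l+1}$ is within $\mathbb E\,\psi(\theta_l)$ of the law of $Y_l$ propagated by $P_l$. Markov kernels do not increase total variation, so
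$$d_{\rm TV}(X_{t+r},X'_{t+r})\le\sum_{l<r}\mathbb E\,\psi(\theta_l). \tag{20}$$

Since $t\ge r$, Assumption II.2 bounds the probability that $X'_{t+l}$ is within $2\nu$ of the boundary of $\mathcal F_\infty$ by $\beta$ times the volume of that layer. This bound tends to zero with $\nu$. Choosing first $\nu$ and then $\eta$, (18) and (19) show that $\theta_l\to0$ in probability as $\eta\to0$, uniformly in $i$, $x$, $x'$ and $U_0$.

Translation is continuous in $L^1$, so $\psi(\theta)\to0$ as $\theta\to0$, and $\psi\le1$. Hence (20) is at most $1/2$ once $T_0$ is large enough. With (17), this proves (16).

**Step 3: relaxed dynamic programming inequality.** The left side of (8) is at most $\bar\ell T$. By taking $\lambda\ge\rho^{1/4}$ and $C$ large, we may therefore assume that $M\ge2r+2$ and $H_0\rho^{M/4}\le1$.

Put $j=\lceil M/2\rceil$, $i=M-1-j$ and $s=\rho^{j-1}$. Let $U_0$ be the restriction of $V_j$ to $\mathcal F_\infty$. Two applications of (13) give a constant $H$ that bounds $\operatorname{osc}V_l$ for $l\ge j$ and $\operatorname{osc}U_l$ for $l\ge0$. Monotonicity gives $V_{j+l}\le U_l$ on $\mathcal F_\infty$.

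In the other direction, for $x\in\mathcal F_{j+l}$ and $\omega\in\Omega$,
$$U_l((1-s)x+s\omega)\le V_{j+l}(x)+s(l\bar\ell+H). \tag{21}$$
The argument of $U_l$ lies in $\mathcal F_\infty$ by (12). For $l=0$, (21) follows from convexity. The induction step combines the optimal input at $x$ with the input of Assumption III.1 at $\omega$, which adds at most $s\bar\ell$ to the stage cost.

Let $\mathcal K=\mathcal F_\infty[\sqrt s]$, and take $y=(1-\sqrt s)p+\sqrt s\,\omega\in\mathcal K$, with $p\in\mathcal F_\infty$ and $\omega\in\Omega$. The point
$$x=\frac{y+\sqrt s\,p}{1+\sqrt s}\in\mathcal F_\infty$$
satisfies $y=(1-s)x+s\omega$. By convexity, $V_{M-1}(x)\le V_{M-1}(y)+\sqrt sH$. Combining $V_M\le U_{i+1}$, (16) and (21) gives
$$V_M(y)-V_{M-1}(y)\le J^\star+e_M\qquad\text{for }y\in\mathcal K, \tag{22}$$
where $e_M=2H\,2^{-\lfloor i/T_0\rfloor}+s(M\bar\ell+H)+\sqrt sH$.

**Step 4: the closed loop.** Let $\Phi=V_{M-1}-\min V_{M-1}$ on $\mathcal F_{M-1}$ and $\Phi=0$ elsewhere, so that $0\le\Phi\le H$. If $k<\tau$ and $x_k\in\mathcal K$, then $m_k=M$ and the input is optimal, so (22) applies. For every $k<\tau$ we thus have
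$$\ell(x_k,u_k)-J^\star+\mathbb E[\Phi(x_{k+1})\mid\mathcal G_k]-\Phi(x_k)\le e_M+(\bar\ell+H)\mathbf 1\{x_k\notin\mathcal K\}. \tag{23}$$

Let $k\ge r$. By (10) and (12), $\mathbb P\{x_k\in\mathcal F_j\setminus\mathcal K\}\le\kappa(s+\sqrt s)$.

If instead $k<\tau$ and $x_k\notin\mathcal F_j$, the countdown passed through the value $j$ at one of the preceding $M$ times. That time was at least $M-j\ge r$, and the state then lay in $\mathcal F_j\setminus\mathcal F_\infty$. This has probability at most $M\kappa s$. Therefore
$$\mathbb P\{k<\tau,\ x_k\notin\mathcal K\}\le\kappa(M+2)\sqrt s. \tag{24}$$

Multiply (23) by $\mathbf 1\{k<\tau\}$, take expectations and sum over $k<T$. The left side of (8) is at most
$$H+r(\bar\ell+H)+T\big(e_M+\kappa(\bar\ell+H)(M+2)\sqrt s\big).$$
The coefficient of $T$ decays exponentially in $M$. ∎

### E. Proof of Corollary III.1

Apply the argument of Appendix B(a) at the last time $k<\tau$ with $m_k=M_k$. It gives $\mathbb P\{\tau<\infty\}\le\sum_kh_{M_k}$.

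Choose $c'$ with $\gamma^{-2}<c'<\ln(1/\rho)/(2r)$. By (6), $h_M\le e^{-c'M^2}$ for large $M$. Since $M_k^2\ge(M_0-1)^2+\gamma^2\ln(k+1)$,
$$\mathbb P\{\tau<\infty\}\le e^{-c'(M_0-1)^2}\sum_{k\ge0}(k+1)^{-c'\gamma^2}.$$
The series converges, which proves the first claim.

On an interval where $M_k=M$ is constant, (23) holds. After the first $M$ steps of the interval, any current countdown started inside it, so (24) holds too. Summing over these intervals gives
$$\mathbb E\sum_{k<\min\{T,\tau\}}\big(\ell(x_k,u_k)-J^\star\big)\le O(M_T^2)+O\Big(\sum_{k<T}\lambda^{M_k}\Big)=o(T).$$
By dominated convergence, the event $\{\tau<\infty\}$ contributes $o(T)$ in absolute value to the left side. Dividing by $T\,\mathbb P\{\tau=\infty\}$ proves the second claim. ∎

### F. Proofs of Propositions IV.1 and IV.2

*Proposition IV.1.* Induction gives $\mathcal F_m=[-1,b_m]$ for $m\ge1$. With horizon $m$, the largest feasible input makes the next state uniform on $[b_{m-1}-1,b_{m-1}]$. That state misses $\mathcal F_m$ with probability
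$$d_m=b_{m-1}-b_m\sim\frac1{m\ln^2m}.$$
Hence $\mathbb E[\tau_{\rm fix}]=1/d_M$. From any time before $\tau$, failure occurs within $M$ steps with conditional probability at least $\prod_{m\le M}d_m$. Therefore
$$\mathbb E[\tau]\le M\prod_{m\le M}d_m^{-1}=M^{(1+o(1))M}.$$
Theorem III.1(b) gives the matching lower bound. ∎

*Proposition IV.2.* Put $y_m=y_\infty+(\bar y-y_\infty)a^{1-m}$. By induction, an input $|u|\le\bar u$ starts a feasible plan with horizon $m$ exactly when $y=ax+u$ satisfies $|y|\le y_m$. Moreover,
$$\mathcal F_m=[-b_m,b_m],\qquad b_m=\frac{\bar u+y_m}a=1+y_{m+1}.$$

We first show that the optimal choice is $y=y_m$ for all $x\in[1/2,b_m]$. Let $\bar V_m(y)=\mathbb E\,V_m(y+W)$. Since $V_m$ is even,
$$\bar V_m'(y)=\tfrac12\big(V_m(1+y)-V_m(1-y)\big).$$
Suppose that $|\bar V'_{m-1}|\le1/2$ on $[-y_m,y_m]$, which holds for $m=1$. For $x\in[1/2,b_m]$, the function $(y-ax)^2+\bar V_{m-1}(y)$ then has derivative at most $2\bar y-a+1/2<0$. Its minimizer is the largest feasible value, $y_m$.

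On this interval, $V_m(x)$ thus equals $x^2+(ax-y_m)^2$ plus a constant, and its slope lies in $[0,3(1+a^2)]$. Consequently, $|\bar V_m'|\le3(1+a^2)\bar y\le1/2$ on $[-y_{m+1},y_{m+1}]$, which closes the induction.

From any state before failure, the next state is at least $1/2$ with probability at least $1/8$. From $x\ge1/2$ with horizon $m$, the next state exceeds $b_m$ with probability
$$d_m=\tfrac12(y_m-y_{m+1})=\Theta(a^{-m}),$$
and (4) then forces the horizon $m-1$.

The probability of leaving $\mathcal F_M$ is therefore at least $d_M/8$ within two steps, and at most $2d_M$ in one step. This gives $\mathbb E[\tau_{\rm fix}]=\Theta(a^M)$. Likewise, failure occurs within $M+1$ steps with conditional probability at least
$$\tfrac18\prod_{m\le M}d_m=a^{-M^2/2-O(M)}. \tag{25}$$
This bounds $\mathbb E[\tau]$ from above. Theorem III.1(a), with $p_j=O(a^{-j})$, gives the matching lower bound.

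Under (9), divide $[0,T]$ into $T^{1-o(1)}$ blocks of length $M_T+1$. By (25), each block has conditional failure probability at least $T^{-\gamma^2(\ln a)/2-o(1)}$. Hence $\mathbb P\{\tau>T\}\to0$ if $\gamma^2<2/\ln a$.

Finally, take $\Omega=[-\bar u/a,\bar u/a]$ and $u=-ax$. Assumption III.1 holds with $\delta=(a-1)y_\infty/a$, and $D=\bar y/a$ is admissible in (5). This gives the stated value of $\rho$. ∎
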